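# Open-Loop Actions Can Give Unbounded Secrecy Gains in Reversely-Degraded Integrated Sensing and Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secure integrated sensing and communication (ISAC) with action-dependent states, perfect output feedback, and full secrecy. The actions are open-loop: they are fixed before transmission, and only the channel input adapts to the feedback. A reversely-physically-degraded channel offers no secrecy without feedback, and open-loop actions cannot be encrypted with a key drawn from the feedback. This suggests that the secrecy rate is at most $\Gamma_1$, the capacity from the channel input to the legitimate receiver under the best fixed action. We show that this fails by an unbounded factor.

For every $k\ge2$, we construct a finite reversely-physically-degraded channel with $\Gamma_1<\log5$ on which open-loop actions attain the whole closed-loop secrecy-distortion region, including rate $\log k$ at zero distortion. On every reversely-physically-degraded channel, the open-loop rate is at most $\Gamma_2$, the corresponding capacity to the eavesdropper. A second construction approaches this bound in ratio while $\Gamma_1/\Gamma_2\to0$. For the channel family behind the first construction, at zero distortion and in the large-alphabet limit, we find the exact threshold for attaining the closed-loop rate. It is about one bit of adaptive input per channel use.

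## I. Introduction

An ISAC transmitter listens to the reflections of its own signal. It uses them to estimate the channel states, and it can also use them to hide its message from a sensed target. Günlü, Bloch, Schaefer, and Yener [2] determined the resulting secrecy-distortion regions for physically-degraded and reversely-physically-degraded channels. Following Ahlswede and Cai [3], their code extracts a key from the feedback in one block and uses it as a one-time pad in the next. Under reverse degradation, this key is the code's only source of secrecy; see also the survey [5].

Welling, Günlü, and Yener [1] added transmitter actions that shape the states, in the sense of Weissman [4]. Their theorems give the regions when feedback reaches both the action encoder and the channel encoder. They also assert that feedback at the channel encoder alone gives the same regions. However, their code makes the actions depend on the key, and the assertion is false in general (Remark 1). Actions may have to be scheduled in advance, so it matters how much of the region survives without this feedback.

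In this paper, we study that question for reversely-physically-degraded channels. The known code can still be run on the channel input, with a public action schedule. This gives at most $\Gamma_1$, the capacity from the input to the legitimate receiver under the best fixed action. Putting the message into the actions appears useless, since they cannot be encrypted and the eavesdropper observes them better than the receiver does. We prove the following.

- We determine the region of codes whose actions are asymptotically independent of the message. We also bound the rate of every open-loop code by $\Gamma_2$, the capacity from the input to the eavesdropper (Theorem 1).
- On suitable channels, message-dependent open-loop actions raise the rate from below $\log5$ to $\log k$, for arbitrarily large $k$, and attain the region of [1] exactly (Theorem 2).
- The bound $\Gamma_2$ cannot be lowered by any constant factor, even when $\Gamma_1/\Gamma_2$ is arbitrarily small (Theorem 3).
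- For a family of channels at zero distortion, a converse for all open-loop codes shows how weak the input can be before the rate of [1] is lost (Theorem 4).

Our channels are purpose-built and have very large alphabets. We do not determine the open-loop region of every reversely-physically-degraded channel.

The closest other models [6], [7] combine actions with feedback at a channel encoder that knows the states. Our encoder has no such knowledge. Feedback codes that go beyond key generation are studied in [8] for a fully adaptive encoder, and [9] separates adaptive from non-adaptive coding on two-way wiretap channels. We know of no earlier example of the gain shown here.

We borrow several tools. Our states use the point-on-a-line idea of Rivest's commitment scheme [11]. Sharing a table under randomly permuted names comes from non-interactive secure computation [12], [13]. Our checksum condition is a causal version of the induced-matching property of Ruzsa and Szemerédi [14]. Its instances adapt the subset structure of coded caching [15] and the sphere argument of Behrend [16], as used in [17]. The converse uses a rank argument related to Alon's set-pair inequality [18].

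Section II gives the model, and Section III the general bounds. Section IV introduces the channels and the code. Section V proves the gains, and Section VI the threshold.

## II. Problem Definition

We use the full-secrecy model of [1]. Alphabets are finite, logarithms are binary, $[N]=\{1,\dots,N\}$, and $H_b$ is the binary entropy function.

At each channel use, the action $A$ generates states through $P_{S_1S_2|A}$, and the input $X$ generates outputs through $P_{Y_1Y_2|S_1S_2X}$. The legitimate receiver's observation, the eavesdropper's observation, and the feedback are
$$B=(Y_1,S_1),\qquad E=(Y_2,S_2),\qquad Z=(Y_1,Y_2).$$

Let $W$ consist of a uniform message $M\in\mathcal M$ and the transmitter's private randomness. Both encoders have access to $W$. The input $X_i$ is a function of $(W,Z^{i-1})$. The actions are *closed-loop* if $A_i$ is a function of $(W,Z^{i-1})$, and *open-loop* if $A^n$ is a function of $W$ alone. The receiver computes $\widehat M$ from $B^n$. The transmitter computes state estimates $\widehat S_j^n$ from $(A^n,X^n,Z^n)$.

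**Definition 1.** A tuple $(R,D_1,D_2)$ with $R\ge0$ is *achievable* if, for every $\delta>0$, there are codes of arbitrarily large length $n$ with
$$\tfrac1n\log|\mathcal M|\ge R-\delta,\qquad \Pr[\widehat M\ne M]\le\delta,\qquad I(M;E^n)\le\delta,$$
$$\frac1n\sum_{i=1}^n\mathbb E[d_j(S_{j,i},\widehat S_{j,i})]\le D_j+\delta,\qquad j=1,2,$$
where $d_1,d_2$ are bounded distortion metrics. The achievable tuples form the region $\mathcal R_{\rm Act}$ for closed-loop actions and $\mathcal R_{\rm OL}$ for open-loop actions. ◊

Let $C_{\rm Act}$ and $C_{\rm OL}$ be the largest rates in these regions. When zero distortion is feasible, let $C^0_{\rm OL}$ be the largest $R$ with $(R,0,0)\in\mathcal R_{\rm OL}$. We measure the strength of the adaptive input by
$$\Gamma_1=\max_{P_{AX}}I(X;B|A),\qquad \Gamma_2=\max_{P_{AX}}I(X;E|A).$$

**Definition 2** ([1]). A channel is *reversely-physically-degraded* if
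$$P_{BE|AX}=P_{S_2|A}P_{Y_2|S_2X}P_{B|E}.\tag{1}$$
It is *physically-degraded* if (1) holds with the two receivers exchanged. ◊

Under (1), Theorem 4 of [1] states that $\mathcal R_{\rm Act}$ is the union over $P_{AX}$ of the tuples with
$$R\le\min\{H(Y_1|E),\,I(A,X;B)\},\tag{2}$$
$$D_j\ge\min_{f}\mathbb E[d_j(S_j,f(A,X,Z))],\qquad j=1,2.\tag{3}$$
The case of a single action is due to [2].

## III. ISAC with Open-Loop Actions Under Reverse Degradation

We begin with general bounds. Complete proofs of all theorems and lemmas appear in the appendices.

**Theorem 1** (Bounds). *Consider a reversely-physically-degraded channel.*

*(a) The tuples achievable by open-loop codes that also satisfy $I(M;A^n)\le n\delta$ are exactly those that satisfy, for some $P_{AX}$, both (3) and*
$$R\le\min\{H(Y_1|E),\,I(X;B|A)\}.\tag{4}$$
*If $A$ is a function of $E$, this set equals $\mathcal R_{\rm OL}$.*

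*(b) Every tuple in $\mathcal R_{\rm OL}$ satisfies (2), (3), and $R\le I(X;E|A)$ for some $P_{AX}$. In particular, $C_{\rm OL}\le\Gamma_2$.*

*Proof Sketch.* Achievability applies [2] with a periodic action schedule. For (b), every open-loop code on any channel satisfies
$$I(M;B^n|E^n)\le\sum_{i=1}^n\big[I(A_i,X_i;B_i|E_i)+I(X_i;E_i|A_i)\big],\tag{5}$$
and the first term vanishes under (1). See Appendix A. ∎

**Remark 1.** Let $X,S_1,Y_2$ be constant and $S_2=A\in\{0,1\}$. Let $Y_1$ be $S_2$ flipped with probability $\alpha\in(0,1/2)$. Then $C_{\rm Act}=\min\{H_b(\alpha),1-H_b(\alpha)\}>0$, whereas $C_{\rm OL}=0$. Thus feedback at the action encoder can matter. The theorems of [1] assume this feedback, so the example does not contradict them.

**Remark 2.** On a physically-degraded channel, $\Gamma_2\le\Gamma_1$, and $C_0=\max I(A,X;B|E)$ is the secrecy capacity without feedback [10]. Hence (5) gives $C_{\rm OL}\le C_0+\Gamma_1$. Under reverse degradation $C_0=0$, so the analogous bound would be $C_{\rm OL}\le\Gamma_1$. We show next that it is false.

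## IV. Selection Channels with Open-Loop Actions

In our channels, the action loads $N$ packets and the input selects $k$ of them. The eavesdropper receives all $k$, and the legitimate receiver gets one of them at random. The state prevents the input from replacing the loaded packets.

**Definition 3.** Fix a family $\mathcal F$ of $k$-subsets of $[N]$ and a prime power $q\ge5$. The *selection channel* is defined as follows.

- An action is a pair $a=(\mathbf p,\mathbf r)\in\mathbb F_q^N\times\mathbb F_q^N$. The entries $p_1,\dots,p_N$ are its *packets*. Its *line* is $\{(t,\mathbf p+t\mathbf r):t\in\mathbb F_q\setminus\{0\}\}$.
- The state $S_1=S_2=S$ is uniform on the line of the action.
- An input is a pair $x=(a',T)$, where $a'=(\mathbf p',\mathbf r')$ lies in the action alphabet and $T\in\mathcal F$. The channel draws a hidden index $J$ uniformly from $T$.
- If $S$ lies on the line of $a'$, then $Y_1=(S,p'_J)$, and $Y_2$ consists of $S$ and the unordered multiset $\{p'_j:j\in T\}$. Otherwise, $Y_1=Y_2=\bot$.

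Both distortion metrics are Hamming. A channel use is *aligned* if $a'=a$. ◊

An aligned use with the state ignored is called an *$(N,k)$-step*.

**Lemma 1.** *A selection channel has the following properties.*

*(a) It is reversely-physically-degraded, and $C_{\rm Act}\le\log k$.*

*(b) As $q\to\infty$ with $N,k,\mathcal F$ fixed,*
$$\Gamma_1\le\log(1+N/k)+o(1),\qquad\Gamma_2\le\log(1+|\mathcal F|)+o(1).$$

*(c) The least expected distortion is $0$ in an aligned use and at least $1/2$ in any other use. If $P_{AX}$ is supported on aligned pairs, then $I(X;B|A)\le\log(N/k)$.*

*(d) Suppose all uses are aligned, and the vectors $\mathbf r_i$ are independent, uniform, and used for nothing else. If the selections ignore the states, then $S^n$ is independent of the message, packets, selections, and hidden indices.*

The code rests on two combinatorial objects.

**Definition 4.** A *rule* of length $\ell$ assigns a $k$-set $T_i(j^{i-1})\subseteq[N]$ to each $i\le\ell$ and each history $j^{i-1}$. A *path* is a sequence $j\in[N]^\ell$ with $j_i\in T_i(j^{i-1})$ for all $i$. Its *box* is
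$$\operatorname{Box}(j)=\prod_{i=1}^\ell T_i(j^{i-1}).$$
A *checksum* is a map $\chi$ from paths to $\mathbb Z_L$ such that, for all paths $j,j'$,
$$j'\in\operatorname{Box}(j)\ \text{ and }\ \chi(j')=\chi(j)\quad\Longrightarrow\quad j'=j.\tag{6}$$

A *box code* of length $\ell'$ for $(N',k')$-steps is a family $(\Omega_g)_{g\in\mathbb Z_L}$, where each $\Omega_g$ is a product of $\ell'$ sets of size $k'$ in $[N']$. Draw $g$ uniformly and then a uniform point of $\Omega_g$. The *erasure probability* $\eta$ is the probability that this point also lies in some $\Omega_{g'}$ with $g'\ne g$. ◊

The receiver follows one path, whereas the eavesdropper sees its whole box of $k^\ell$ points. The checksum will use far fewer than $\ell\log k$ bits, because most points of the box are not paths.

**Lemma 2.** *Take a rule with a checksum and a box code as in Definition 4. For every sufficiently large packet alphabet, there is a scheme that sends a uniform symbol $U$ using $\ell$ $(N,k)$-steps followed by $\ell'$ $(N',k')$-steps. Its packets depend only on $U$ and private randomness. The receiver's output $\widehat U$ and the eavesdropper's observation $O$ satisfy*
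$$I(U;\widehat U)-I(U;O)\ge\ell\log k-\eta\log(N^\ell L).\tag{7}$$
*If $(N',k')=(N,k)$ and all the sets used belong to $\mathcal F$, then, for all large $q$,*
$$C^0_{\rm OL}\ge\frac{\ell\log k-\eta\log(N^\ell L)}{\ell+\ell'}.\tag{8}$$

*Proof Sketch.* The action encoder does not know which path will occur. It therefore writes $U$ into a table at $(j,\chi(j))$ for every path $j$, and fills the other cells with decoys. Each entry is secret-shared among the packets that address it. The channel encoder follows the rule and then sends the checksum of the realized path. The eavesdropper can open $k^\ell$ cells. By (6), exactly one holds $U$, and random renaming hides which. See Appendix C. ∎

## V. Secrecy Gains from Open-Loop Actions

Our main example attains the region of [1] with an input that carries fewer than $2.33$ bits to the legitimate receiver under any fixed action.

**Theorem 2** (Unbounded gain). *Let $k\ge2$ and $N=4k-2$, and let $\mathcal F$ contain all $k$-subsets of $[N]$. For some finite $q$, the selection channel satisfies $\Gamma_1<\log5$ and*
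$$\mathcal R_{\rm OL}=\mathcal R_{\rm Act}=\{(R,D_1,D_2):0\le R\le\log k,\ D_1,D_2\ge0\}.$$

*Proof Sketch.* Work with $2k-1$ indices. After each step, select the index just received together with the $k-1$ indices that were not selected. The final selection is a checksum, however long the path is. Doubling the index set provides one extra bit per use, which carries the checksum of the preceding frame. See Appendix D. ∎

On this channel, codes without feedback have secrecy rate zero. Open-loop codes with feedback and message-independent actions have rate below $\log5$. Combining feedback with message-dependent open-loop actions gives $\log k$.

**Remark 3.** Modify this channel by appending $A$ to $S_2$. For every $P_{AX}$, this leaves unchanged the distortions and the four quantities
$$H(Y_1|E),\qquad I(A,X;B),\qquad I(X;B|A),\qquad I(X;E|A).$$
Yet Theorem 1(a) now gives $C_{\rm OL}<\log5$. Hence no formula in these quantities alone describes $\mathcal R_{\rm OL}$ for all reversely-physically-degraded channels.

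The next example shows that each bit of input that only the eavesdropper can resolve may be worth almost one secret bit.

**Theorem 3** (Tightness of $\Gamma_2$). *For every $\epsilon>0$, there is a selection channel with $C^0_{\rm OL}>0$ and*
$$\Gamma_1\le\epsilon\,C^0_{\rm OL},\qquad C^0_{\rm OL}\ge(1-\epsilon)\max\{\Gamma_2,C_{\rm Act}\}.$$

*Proof Sketch.* Each index is an integer vector, tagged with its squared distance from the sum of the earlier vectors. The final sum and the tags form a checksum, because a sphere contains no nontrivial three-term progression. This rule needs only $k^{1+o(1)}$ different selections. See Appendix E. ∎

## VI. A One-Bit Threshold for Selection Channels

Let $\mathcal F$ contain all $k$-subsets of $[N]$, and define $C(N,k)=\sup_qC^0_{\rm OL}$. At zero distortion, Lemma 1(c) limits the rate in (4) to $\log(N/k)$. We now ask how small this quantity can be.

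**Theorem 4** (Threshold). *Let $2\le k<N$.*

*(a) If $N\ge2k-1$, then $C(N,k)=\log k$. Otherwise, $C(N,k)\le\log(N-k+1)<\log k$.*

*(b) For each $\theta\in(1/2,1)$, there is $\rho>0$ such that, for all large $N$ and $k=\lceil\theta N\rceil$,*
$$\rho\log k\le C(N,k)\le(1-\rho)\log k.$$

*Proof Sketch.* The lower bounds follow from Lemma 2. For the upper bounds, the eavesdropper simulates the receiver and lists the likely decoder outputs. A polynomial rank bound shows that a typical box contains many correctly decoded paths. Hence a short list contains the message. See Appendix F. ∎

For $q\ge N$, the closed-loop rate at zero distortion is $\log k$. This follows from (2) with aligned inputs and a uniformly random vector of distinct packets. Open-loop actions therefore approach the closed-loop rate exactly when $\log(N/k)\ge\log(2-1/k)$. If $\log(N/k)$ tends to a constant in $(0,1)$, they lose a constant fraction of that rate, but their rate is still unbounded.

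## Appendix A: Proof of Theorem 1

**Achievability.** Suppose $P_A$ is rational, and repeat a fixed pattern $a^\ell$ of type $P_A$. Each period is one use of a reversely-physically-degraded channel with i.i.d. states and a single action. Apply (2) and (3) to that channel with input law $\prod_iP_{X|A}(\cdot|a_i)$. Since $H(Y_1|E,A)=H(Y_1|E)$ under (1), dividing by $\ell$ gives (3) and (4). Continuity covers all $P_A$.

**Converse.** Fano's inequality and the secrecy constraint give
$$(1-\delta)\log|\mathcal M|-1\le I(M;B^n)\le I(M;B^n|E^n)+\delta.$$

The encoders observe the states only through $Z$. Hence, given $(A^n,X^n,Z^n)$, the law of the states at time $i$ depends only on $(A_i,X_i,Z_i)$, so per-letter estimators are optimal. For the same reason, $S_1^n$ is independent of $W$ given $(Y_1^n,E^n)$. Therefore
$$I(M;B^n|E^n)=I(M;Y_1^n|E^n)\le\sum_iH(Y_{1,i}|E_i).$$

The pair $(A_i,X_i)$ is a function of $(W,B^{i-1},E^{i-1})$, so
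$$H(B^n,E^n|W)=\sum_iH(B_i,E_i|A_i,X_i),\qquad H(B^n|W)\ge\sum_iH(B_i|A_i,X_i).$$
The second relation gives $I(M;B^n)\le\sum_iI(A_i,X_i;B_i)$. Since $(M,A^n)$ is a function of $W$, it also gives
$$\begin{aligned}
I(M;B^n)&\le I(M;A^n)+H(B^n|A^n)-H(B^n|W)\\
&\le I(M;A^n)+\sum_iI(X_i;B_i|A_i).
\end{aligned}$$
The first relation gives
$$\begin{aligned}
I(W;B^n|E^n)&=H(B^n|E^n)+H(E^n|W)-H(B^n,E^n|W)\\
&\le\sum_i\big[H(B_i|E_i)+H(E_i|A_i)-H(B_i,E_i|A_i,X_i)\big]\\
&=\sum_i\big[I(A_i,X_i;B_i|E_i)+I(X_i;E_i|A_i)\big].
\end{aligned}$$
This proves (5) without any degradedness assumption. Under (1), $I(A_i,X_i;B_i|E_i)=0$.

The quantities $H(Y_1|E)$, $I(A,X;B)$, $I(X;B|A)$, and $I(X;E|A)$ are continuous and concave in $P_{AX}$. The distortions in (3) are linear in $P_{AX}$. Average $P_{A_iX_i}$ over $i$, and take a convergent subsequence as $\delta\to0$ and $n\to\infty$. This proves both converses. Finally, if $A$ is a function of $E$, every code has $I(M;A^n)\le I(M;E^n)\le\delta$. ∎

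## Appendix B: Proof of Lemma 1

Two distinct actions have lines with at most one common point, because $\mathbf p+t\mathbf r=\mathbf p'+t\mathbf r'$ has at most one solution $t$. A misaligned use therefore gives $\bot$, except with probability at most $1/(q-1)$.

*(a)* The output $Y_2$ is a function of $(S_2,X)$. One generates $B$ from $E$ by copying $S$ and either copying $\bot$ or drawing uniformly from the multiset. Hence (1) holds and $H(Y_1|E)\le\log k$. Now apply (2).

*(b)* Fix $a=(\mathbf p,\mathbf r)$. The variables $X$ and $S$ are independent given $A=a$. Thus, for any laws $\nu_s$,
$$I(X;B|A=a)\le\max_x\mathbb E\big[D(P_{Y_1|S,X=x}\|\nu_S)\,\big|\,A=a\big].$$
Writing $\mathbf 1_y$ for a point mass at $y$, choose
$$\nu_s=\frac{1-1/q}{N+k}\Big(k\,\mathbf 1_\bot+\sum_{j=1}^N\mathbf 1_{(s,p_j)}\Big)+\frac1q\operatorname{Unif}(\{s\}\times\mathbb F_q).$$
For an aligned input, or when the output is $\bot$, the likelihood ratio is at most $(1+N/k)q/(q-1)$. The remaining case has probability at most $1/(q-1)$, and there the ratio is at most $q^2$. Hence
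$$\Gamma_1\le\log(1+N/k)+\log\frac q{q-1}+\frac{2\log q}{q-1}.$$

For $Y_2$, give mass $(1-1/q)/(1+|\mathcal F|)$ to $\bot$ and to the aligned output of each $T\in\mathcal F$. Spread the remaining mass $1/q$ uniformly over the at most $q^k$ multisets. The same argument gives
$$\Gamma_2\le\log(1+|\mathcal F|)+\log\frac q{q-1}+\frac{(k+1)\log q}{q-1}.$$

*(c)* In an aligned use, the feedback contains $S$. In a misaligned use, it reveals only whether $S$ is the common point of the two lines. The estimate is then correct with probability at most $2/(q-1)\le1/2$. For aligned pairs, $I(X;B|A)\le I(T;J|A)\le\log N-\log k$.

*(d)* For each $\mathbf p$ and each $t\ne0$, the vector $\mathbf p+t\mathbf r$ is uniform. The listed variables are independent of the pairs $(t_i,\mathbf r_i)$. Given those variables, the states are therefore i.i.d. and uniform. ∎

## Appendix C: Proof of Lemma 2

Let $\mathcal U$ be the set of nonzero elements of the group $\mathbb G=\mathbb Z_{N^\ell L+1}$, and let $U$ be uniform on $\mathcal U$.

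**Action encoder.** Given $U=u$, the encoder proceeds as follows, with fresh randomness at each stage.

1. It builds a table $\psi:[N]^\ell\times\mathbb Z_L\to\mathcal U$. It sets $\psi(j,\chi(j))=u$ for every path $j$. It fills the other cells by a uniformly random injection into $\mathcal U\setminus\{u\}$.

2. It draws uniform permutations $\pi_1,\dots,\pi_\ell$ of $[N]$ and a uniform offset $g_0\in\mathbb Z_L$. Write $\pi(j)=(\pi_1(j_1),\dots,\pi_\ell(j_\ell))$. For $i>\ell$, let $\pi_i$ be the identity on $[N']$.

3. It defines $\phi:[N]^\ell\times[N']^{\ell'}\to\mathbb G$ by
$$\phi(\pi(j),y)=\begin{cases}\psi(j,g-g_0)&\text{if $g$ is the unique index with }y\in\Omega_g,\\0&\text{if there is no such unique index.}\end{cases}$$

4. Independently for each argument $v$ of $\phi$, it draws shares $\xi_1(v),\dots,\xi_{\ell+\ell'}(v)\in\mathbb G$, uniformly subject to $\sum_i\xi_i(v)=\phi(v)$.

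5. At step $i$, the packet with index $e$ contains the *name* $\pi_i(e)$. It also lists, in a fixed order, the shares $\xi_i(v)$ for all $v$ with $v_i=\pi_i(e)$.

The packet size needed is finite and does not depend on $q$.

**Channel encoder.** The packets of a step have distinct names, so the feedback reveals the hidden index to the encoder. It follows the rule for $\ell$ steps and learns the realized path $\mathbf J$. It then sets $G=\chi(\mathbf J)+g_0$ and selects the factors of $\Omega_G$ in the last $\ell'$ steps.

The path $\mathbf J$ is independent of $U$ and of the action encoder's randomness. All selections are functions of $(\mathbf J,g_0)$.

**Reliability.** The names that the receiver obtains form $v=(\pi(\mathbf J),y)$, with $y$ uniform in $\Omega_G$. It holds every share of $\phi(v)$ and outputs $\widehat U=\phi(v)$. This equals $U$ unless $y$ lies in a second box of the code, in which case it equals $0$. Since $G$ is uniform and independent of $U$,
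$$I(U;\widehat U)=(1-\eta)\log|\mathcal U|.\tag{9}$$

**Secrecy.** Put $\mathcal T=\pi(\operatorname{Box}(\mathbf J))$. Define $\psi^*:\mathcal T\to\mathcal U$ by $\psi^*(\pi(j))=\psi(j,\chi(\mathbf J))$, and let $V=(G,\mathcal T,\psi^*)$.

Condition on $(U,\psi,\pi,g_0,\mathbf J)$. The eavesdropper sees the factors of $\mathcal T\times\Omega_G$ and the shares listed under those names. There are two cases.

- If $v\notin\mathcal T\times\Omega_G$, it misses a share of $\phi(v)$. The shares it sees are then independent and uniform.
- If $v\in\mathcal T\times\Omega_G$, its shares are uniform subject to their sum $\phi(v)$. This sum is $0$ or a value of $\psi^*$, and is determined by $V$ and $v$.

The conditional law of $O$ thus depends only on $V$, so $U-V-O$ is a Markov chain.

Now condition only on $U=u$ and $\mathbf J$. The variable $G$ is uniform and independent of $(\mathcal T,\psi^*)$. The set $\mathcal T$ is a uniformly random product of $k$-subsets, and $\pi(\mathbf J)$ is uniform within it. By (6), the only cell of $\operatorname{Box}(\mathbf J)\times\{\chi(\mathbf J)\}$ that holds $u$ is $(\mathbf J,\chi(\mathbf J))$. The other cells hold a uniform injection into $\mathcal U\setminus\{u\}$.

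Hence $V$ is uniform over the triples in which $\psi^*$ is injective and has $u$ in its image. The number of such triples does not depend on $u$. Given $V$, the symbol $U$ is therefore uniform on the $k^\ell$ values of $\psi^*$. This gives
$$I(U;O)\le I(U;V)=\log|\mathcal U|-\ell\log k.$$
Together with (9), this proves (7).

**Outer code.** Independent repetitions of the scheme form a discrete memoryless wiretap channel $P_{\widehat UO|U}$. On any such channel, every rate below $I(U;\widehat U)-I(U;O)$ is achievable under strong secrecy by a stochastic encoder without feedback [19]. This encoder chooses all its symbols in advance, so the actions remain open-loop.

Implement the steps by aligned uses with independent uniform $\mathbf r_i$. By Lemma 1(c) and (d), both distortions are zero and the states leak nothing. This proves (8). ∎

## Appendix D: Proof of Theorem 2

**The rule.** On $[2k-1]$, let $T_1=[k]$ and
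$$T_{i+1}=\big([2k-1]\setminus T_i\big)\cup\{j_i\}.\tag{10}$$
Each set has $k$ elements. Moreover,
$$T_i\cap T_{i+1}=\{j_i\},\qquad T_i=\big([2k-1]\setminus T_{i+1}\big)\cup\{j_i\}.\tag{11}$$
We claim that $\chi(j)=T_{\ell+1}$ is a checksum for every $\ell$. It can be encoded with $L=2^{2k-1}$.

Let $j'\in\operatorname{Box}(j)$ be a path with sets $T'_i$, and suppose $T'_{i+1}=T_{i+1}$. Then $j'_i\in T_{i+1}$ by (10), and $j'_i\in T_i$ because $j'$ lies in the box. By (11), $j'_i=j_i$ and then $T'_i=T_i$. Backward induction from $i=\ell$ proves (6).

**Achievability.** Identify $[N]$ with $[2k-1]\times[2]$. Let $q=q_0^2$, and regard each packet as a pair of $q_0$-ary packets. Load $(p^{(1)}_j,p^{(2)}_b)$ at index $(j,b)$, and select sets of the form $T\times\{b\}$. One aligned use then performs a $(2k-1,k)$-step and a $(2,1)$-step in parallel. Apart from the state, each party observes exactly what those two steps would give it.

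Apply Lemma 2 with rule (10) and $\ell=\ell'=2k-1$. For the box code, take the $L$ singletons of $[2]^{\ell'}$, so that $\eta=0$. For large $q_0$, (7) gives
$$I(U;\widehat U)-I(U;O)\ge\ell\log k.$$

Divide time into frames of $\ell$ uses. Repetition number $\tau$ uses the $(2k-1,k)$-steps of frame $\tau$ and the $(2,1)$-steps of frame $\tau+1$. Unused steps carry constant packets. The repetitions have independent randomness and independent hidden indices, and the first $\tau$ of them occupy $\tau+1$ frames. The outer code of Appendix C therefore achieves $(\log k,0,0)$.

**Upper bounds.** We have $\mathcal R_{\rm OL}\subseteq\mathcal R_{\rm Act}$, and Lemma 1(a) gives $C_{\rm Act}\le\log k$. Lemma 1(b) gives $\Gamma_1\le\log(5-2/k)+o(1)$, which is below $\log5$ for large $q_0$. ∎

## Appendix E: Proof of Theorem 3

Fix integers $\lambda\ge3$, $d=\ell=\lambda^2$, and $Q>d\ell^2$. The indices are the pairs $(\mathbf v,\tau)$ with
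$$\mathbf v\in\mathcal V=\{0,\dots,Q-1\}^d,\qquad\tau\in\{0,\dots,Q^{3\lambda}-1\}.$$
Set $k=Q^d$, so that $N/k=Q^{3\lambda}$. Let $\mathcal F$ consist of the slices $\mathcal V\times\{\tau\}$ and the sets
$$F_\sigma=\{(\mathbf v,\|\sigma-\mathbf v\|^2):\mathbf v\in\mathcal V\},\qquad\sigma\in\{0,\dots,\ell Q-1\}^d.$$
These sets are well defined, because $\|\sigma-\mathbf v\|^2\le d\ell^2Q^2<Q^3$.

**The rule.** Write $j_i=(\mathbf v_i,\tau_i)$ and $\sigma_i=\mathbf v_1+\dots+\mathbf v_i$, with $\sigma_0=0$. Let
$$T_i=F_{\sigma_{i-1}},\qquad\chi(j)=(\sigma_\ell,\tau_1,\dots,\tau_\ell).$$
The map $\chi$ takes at most $(\ell Q)^dQ^{3\ell}\le Q^{6\lambda^2}=:L$ values.

To check (6), let $j'\in\operatorname{Box}(j)$ be a path with $\chi(j')=\chi(j)$, and suppose $\sigma'_i=\sigma_i$. Put
$$\Delta=\mathbf v'_i-\mathbf v_i=\sigma_{i-1}-\sigma'_{i-1},\qquad\mathbf y=\sigma_{i-1}-\mathbf v_i.$$
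The memberships $j_i\in F_{\sigma_{i-1}}$, $j'_i\in F_{\sigma_{i-1}}$, and $j'_i\in F_{\sigma'_{i-1}}$, together with $\tau'_i=\tau_i$, give
$$\|\mathbf y\|^2=\|\mathbf y-\Delta\|^2=\|\mathbf y-2\Delta\|^2.$$
The second difference of these three numbers is $2\|\Delta\|^2$, so $\Delta=0$. Hence $j'_i=j_i$ and $\sigma'_{i-1}=\sigma_{i-1}$. Backward induction proves (6).

**The rates.** The slices are disjoint. Their products of length $\ell'=2\lambda$ form a box code with $L$ boxes and $\eta=0$. Also, $1+|\mathcal F|\le(\ell^d+2)k$. For large $q$, Lemmas 1 and 2 give
$$C^0_{\rm OL}\ge\frac\lambda{\lambda+2}\log k,\qquad C_{\rm Act}\le\log k,$$
$$\Gamma_1\le\frac3\lambda\log k+1,\qquad\Gamma_2\le\log k+\log(\ell^d+2)+1.$$
Choose $\lambda$, then $Q$, and then $q$ sufficiently large. ∎

## Appendix F: Proof of Theorem 4

**Achievability.** Choose all factors of a box code as independent uniform $k$-subsets of $[N]$. A given point lies in an independently chosen box with probability $(k/N)^{\ell'}$. Hence some box code satisfies
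$$\eta\le L(k/N)^{\ell'}.\tag{12}$$

If $N\ge2k-1$, use rule (10) on the first $2k-1$ indices, with $L=2^{2k-1}$ and $\ell'=\lceil\sqrt\ell\rceil$. As $\ell\to\infty$, the right side of (8) tends to $\log k$. Lemma 1(a) gives the matching upper bound.

For (b), take $\ell=N-k+1$, and let $T_i$ be the $k$ smallest elements of $[N]\setminus\{j_1,\dots,j_{i-1}\}$. The entries of a path are distinct. The unordered set $\{j_1,\dots,j_\ell\}$ is a checksum, with $L=2^N$. Indeed, a path $j'\in\operatorname{Box}(j)$ has $j'_\ell\notin\{j_1,\dots,j_{\ell-1}\}$. If it has the same set of entries, then $j'_\ell=j_\ell$, and backward induction gives $j'=j$.

Take $\ell'=\lceil2N/\log(N/k)\rceil$, so that $\eta\le2^{-N}$ by (12). For fixed $\theta$, we have $\ell\ge(1-\theta)N$ and $\ell+\ell'=O(N)$. Thus (8) is at least a positive constant times $\log k$ for all large $N$.

**A counting lemma.** The converse uses the following bound.

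**Lemma 3.** *Let $\mathcal P\subseteq[N]^n$. Suppose each $j\in\mathcal P$ lies in a product $\operatorname{Box}(j)=\prod_iT_i(j)$ of $k$-sets that contains at most $K$ points of $\mathcal P$.*

*(a) We have $|\mathcal P|\le K(N-k+1)^n$.*

*(b) For each $\theta\in(1/2,1)$, there are $\rho>0$ and $N_0$ with the following property. If $N\ge N_0$, $k\ge\theta N$, and $K\le N^{\rho n}$, then $|\mathcal P|\le16(N/2)^n$.*

*Proof.* (a) On $[N]^n$, the real polynomial
$$f_j(y)=\prod_{i=1}^n\ \prod_{e\in[N]\setminus T_i(j)}(y_i-e)$$
is nonzero exactly on $\operatorname{Box}(j)$. These polynomials span a space of dimension at most $(N-k+1)^n$. Choose a basis from among them. For each $y\in\mathcal P$ we have $f_y(y)\ne0$, so some basis polynomial is nonzero at $y$. The boxes of the basis therefore cover $\mathcal P$, and each covers at most $K$ points.

(b) Fix an integer $\mu\ge4$ and $\rho\in(0,1/4]$, and let $N\ge\mu^2$. Draw independent uniform $\mu$-subsets $\Lambda_i\subseteq[N]$, and set $\Lambda=\prod_i\Lambda_i$. Put $K'=2^{nH_b(2\rho)}\mu^{2\rho n}$. Call $j\in\mathcal P\cap\Lambda$ *retained* if both of the following hold:

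1. $|\Lambda_i\setminus T_i(j)|\le(1-\theta)\mu+\mu^{3/4}$ for all but at most $n/\sqrt\mu$ values of $i$.
2. $|\operatorname{Box}(j)\cap\mathcal P\cap\Lambda|\le8K'$.

Condition on $j\in\Lambda$, an event of probability $(\mu/N)^n$. Each $|\Lambda_i\setminus T_i(j)|$ is hypergeometric, with mean at most $(1-\theta)\mu$ and variance at most $\mu/4$. By Chebyshev's inequality, it exceeds the bound in condition 1 with probability at most $1/(4\sqrt\mu)$. By Markov's inequality, condition 1 fails with probability at most $1/4$.

A point at Hamming distance $t$ from $j$ lies in $\Lambda$ with conditional probability at most $(\mu/N)^t$. Splitting at $t=2\rho n$, the count in condition 2 has mean at most
$$N^{\rho n}(\mu/N)^{2\rho n}+\sum_{t\le2\rho n}\binom nt\mu^t\le1+K'\le2K'.$$
So condition 2 also fails with probability at most $1/4$. Hence some $\Lambda$ retains at least $\frac12(\mu/N)^n|\mathcal P|$ points.

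Apply the argument of (a) to the retained points, with $\Lambda_i$ in place of $[N]$ in the $i$th factor of $f_j$. Every individual degree is below $\mu$. By condition 1, the number of monomials that occur is at most
$$2^{nH_b(\mu^{-1/2})}\,\mu^{n/\sqrt\mu}\,\big((1-\theta)\mu+\mu^{3/4}+1\big)^n.$$
Each basis box covers at most $8K'$ retained points. Therefore $|\mathcal P|\le16(\gamma N)^n$, where
$$\gamma=2^{H_b(2\rho)+H_b(\mu^{-1/2})}\,\mu^{2\rho+\mu^{-1/2}}\,\big(1-\theta+\mu^{-1/4}+\mu^{-1}\big).$$
Since $1-\theta<1/2$, choosing $\mu$ large and then $\rho$ small makes $\gamma\le1/2$. ∎

**Converse.** Fix $q$, and take an open-loop code for $(R,0,0)$ with a small parameter $\delta$. Put $\beta=\sqrt\delta$. Per-letter estimators are optimal (Appendix A), so Lemma 1(c) bounds the expected number of misaligned uses by $2\delta n$. More than $\beta n$ such uses occur with probability at most $2\beta$.

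Because the actions are open-loop, $S^n$ can be generated before transmission. Condition on $(W,S^n)$. Each input $X_i=(A'_i,T_i)$ is then a function of the earlier hidden indices. The code thus defines a rule of length $n$, and each of its paths has probability $k^{-n}$.

Call a path *good* if it is decoded correctly and has at most $\beta n$ misaligned uses. Group the good paths into classes by their sequence $(A'_1,\dots,A'_n)$. This sequence differs from $A^n$ in at most $\beta n$ places, so the number of classes is at most
$$\Xi=2^{nH_b(\beta)}|\mathcal A|^{\beta n},$$
where $\mathcal A$ is the action alphabet. For $0<K\le k^n$, call a good path *sparse* if its box contains at most $K$ good paths of its own class. We claim that, if the realized path is sparse with probability at most $\beta$, then
$$(1-\delta-3\beta)\log|\mathcal M|\le1+\delta+\log(k^n/K).\tag{13}$$

To prove this, let $\widetilde B^n$ be drawn from $\prod_iP_{B|E}(\cdot|E_i)$. Let $\mathcal L(E^n)$ be the set of messages to which $\widetilde B^n$ is decoded with probability above $K/k^n$. This list depends only on $E^n$ and has at most $k^n/K$ elements.

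Drawing $\widetilde B^n$ amounts to keeping $S^n$ and all $A'_i$ fixed and redrawing the hidden indices uniformly from the box of the realized path. If the redrawn sequence is a good path of the same class, then $\widetilde B^n$ is exactly the output of that path, and it is decoded to $M$. Hence $M\in\mathcal L(E^n)$ whenever the realized path is good and not sparse. This event has probability at least $1-\delta-3\beta$. Fano's inequality for lists and $H(M|E^n)\ge\log|\mathcal M|-\delta$ give (13).

For part (a), take
$$K=\frac\beta\Xi\Big(\frac k{N-k+1}\Big)^n.$$
Apply Lemma 3(a) to the sparse paths of each class. Their total probability is at most $\Xi K(N-k+1)^nk^{-n}=\beta$. In (13), let $n\to\infty$ and then $\delta\to0$. This gives $R\le\log(N-k+1)$.

For part (b), take $K=N^{\rho n}$, with $\rho$ from Lemma 3(b) and $N$ large. The sparse paths have total probability at most
$$16\,\Xi\,\Big(\frac N{2k}\Big)^n\le16\,\Xi\,(2\theta)^{-n}.$$
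This is at most $\beta$ when $\delta$ is small and $n$ is large. Then (13) gives
$$R\le\log k-\rho\log N\le(1-\rho)\log k.$$

Neither bound depends on $q$, so both hold for $C(N,k)$. Decreasing $\rho$ if necessary makes the same constant valid for the lower bound in (b). ∎
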